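# The Exact Value of Depth for Information Aggregation under Random Feature Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kearns, Roth and Ryu, agents on a directed acyclic graph (DAG) regress a common label on some of the features and on their parents' predictions. We determine how far its guarantees can be improved under *random allocation*, where each agent sees each feature independently with probability $p$. Suppose the optimal linear predictor has second moment at most $V$ and, on standardized features, coefficients of Euclidean norm at most $B$. Then the minimax expected excess error over networks of depth $D$, of any size and topology, is exactly
$$\left(\frac1V+\frac{p}{1-p}\cdot\frac{(2D-1)^2}{B^2}\right)^{-1}.$$
The lower bound holds for perfect Bayesians, even if the graph is chosen after the allocation. An explicit network of $O(D^3/\epsilon^2)$ least squares agents matches it within a factor $1+\epsilon$ in every dimension. In contrast, paths, complete trees and fully connected layered networks have rate $\Theta(1/D)$, however large they are. Under the original $\ell_1$ normalization, the rate on a path is $\Theta(1/(pD))$ for $1/D\le p\le 1/2$.

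## 1 Introduction

Social learning asks how much a group can learn when its members share conclusions but keep their evidence private. Kearns, Roth and Ryu [KRR26] posed this question for regression. Each agent in a DAG fits a model to its own features and its parents' predictions, and the benchmark is the best linear model on all $d$ features. They proved that a path of $D$ agents has excess error $O(M/\sqrt D)$ if every $M$ consecutive agents see all the features. They also proved that depth is necessary when each agent sees a single feature. The rate for worst-case allocations is now known to be $\Theta(M^2/D)$ for $D\ge M^2$ [BHH+26b].

Much less is known about random allocation, which [KRR26] use for their concrete guarantee and for their experiments. Their Theorem 3.13 shows that depth $\tilde O(\log^2 d/(p^2\eta^2))$ suffices for excess error $\eta$. The bound of [BHH+26b] improves this to $\tilde O(\log^2 d/(p^2\eta))$. To our knowledge, no lower bound has been proved for this model. The experiments also suggest that depth may not be the only resource: in bottom-up trees, error falls steadily with subtree size. This leads to our question:

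> *When features are allocated at random, how much error must remain at depth $D$, and how much of it can a larger or better connected network remove?*

### 1.1 Our Results and Techniques

With $V$ and $B$ as in the abstract, write
$$\sigma^2=\frac{1-p}{p}B^2,\qquad \Phi(m)=\left(\frac1V+\frac m{\sigma^2}\right)^{-1}.$$

**Why Size Might Seem Sufficient.** On a fixed distribution, a network with many more than $p^{-d}$ agents probably contains one who sees everything. There is also a dimension-free reason for optimism. Each agent's features span an estimate of the optimal predictor that is unbiased over the allocation and has variance at most $\sigma^2$. A hub that averaged $W$ such estimates would have error at most $\sigma^2/W$. Agents, however, report their *best* predictions, and these share a bias that averaging does not remove.

**A Lower Bound for Every DAG.** For every number of agents, we construct a Gaussian distribution on which, with high probability, no agent of depth $D$ in any DAG has error below $(1-\epsilon)\Phi((2D-1)^2)$ (Theorem 4.1). The distribution consists of many independent copies of one instance. An agent must give a parent the same weight in every copy, so it cannot exploit the copies in which that parent was lucky. Mean predictions are then polynomials of degree at most $D$ in a single operator, applied to the label, and we can prescribe the relevant eigenvalues.

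**A Matching Network.** Take $D$ layers of $W$ agents, and let every agent observe all earlier layers. This network has expected error at most $(1+32D/\sqrt W)^2\,\Phi((2D-1)^2)$ (Theorem 3.5). The proof treats the residual of a layer as a function of the feature set. The *fluctuations* of these functions are nearly orthogonal across layers, which forces an accelerated rate.

Together the two bounds say that **depth $D$ is worth exactly a factor $(2D-1)^2$ in the odds $p/(1-p)$ of seeing a feature**. For example, let every agent see a tenth of the features. As its number of spokes grows, a hub has the same worst-case error as a lone agent who sees half of them.

**Subtree Size Does Not Help in Symmetric Networks.** Every DAG of depth $D$ achieves expected error at most $\sigma^2/D$. We prove a lower bound of $\sigma^2/(21D)$ for paths, for complete trees of any arity, and for fully connected layers of any widths (Theorem 4.9). In particular, the optimal network loses its speedup if the edges that skip layers are deleted.

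**The Original Normalization.** Theorem 3.13 of [KRR26] bounds the $\ell_1$ norm of the coefficients and applies to every DAG that contains a long path. For $p\le1/2$ and small failure probability $\delta$, we show that the depth needed in that setting is
$$\Theta\left(\frac{1/\eta+\log(1/\delta)}{p}\right),$$
with no dependence on $d$ (Corollary 4.11).

All results concern population least squares. The distributions in Theorems 4.1 and 4.9 depend on the number of agents, as they must, and we do not optimize their very large dimension. The $\ell_1$ lower bound uses only logarithmically many features.

### 1.2 Additional Related Work

**Networked Information Aggregation.** Pal [Pal26] and Bateni et al. [BHH+26b] sharpen the lower bound of [KRR26] for cyclic allocations, and [BHH+26a] treats classification. The closest work is [BHH+26c], where a designer chooses the graph and gives each agent one feature. It determines the depth and size needed for exact aggregation, both of which grow with $d$. It also proves a $\Theta(1/D)$ rate for paths designed with knowledge of the distribution. Its hard path instance has three features, so under random allocation each agent solves it with probability at least $p^3$. Our $1/D$ lower bounds share with [BHH+26b, BHH+26c] the idea of hiding a signal whose variance is of order $1/D$.

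**Approximation and Optimization.** Theorem 3.1 is a routine adaptation of the Maurey–Jones–Barron argument [Bar93] and of the analysis of greedy approximation [DT96], which [BHH+26c] also uses. Polynomial lower bounds and tridiagonal hard instances are classical for Krylov methods, as is the Chebyshev constant $(2D-1)^{-2}$ [Nem92, Nes04]. Arjevani and Shamir [AS16] extend polynomial lower bounds to randomized methods with oblivious coefficients. Woodworth et al. [WWS+18] study depth and size in parallel stochastic optimization. Expected projections govern randomized linear solvers [RT20], and the product space in Section 3.2 goes back to Pierra [Pie84].

These results do not apply directly here. Our lower bound must handle weights fitted to the realized allocation. Our upper bound must obtain acceleration from agents who only minimize their own error.

**Random Subspace Ensembles.** LeJeune, Javadi and Baraniuk [LJB20] show that averaging regressions on random feature subsets has a regularizing effect like that of ridge regression. This is the kind of shared bias that our construction exploits.

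## 2 Preliminaries

The features $x_1,\dots,x_d$ and the label $y$ have finite second moments, and no feature is zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm under the data distribution. Let $X_S=\operatorname{span}\{x_j:j\in S\}$ and $X=X_{[d]}$, and let $P_S$ be the orthogonal projection onto $X_S$.

Each agent $v$ of a DAG receives a set $S_v\subseteq[d]$ that contains each index with probability $p\in(0,1)$, independently across indices and agents. *The symbols $\mathbb E$ and $\Pr$ always refer to this allocation.* The prediction $f_v$ is the projection of $y$ onto $X_{S_v}+\operatorname{span}\{f_u:u\in\mathrm{Pa}(v)\}$. The *depth* of $v$ is the number of agents on a longest path ending at $v$.

Replacing $y$ by its projection onto $X$ changes no prediction, so we assume $y\in X$. The excess mean squared error of $f\in X$ is then $\operatorname{err}(f)=\|y-f\|^2$.

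**Definition 2.1 (Coefficient Norms).** For $g\in X$ and $r\ge1$, let $B_r(g)$ be the least $\ell_r$ norm of $(\beta_j\|x_j\|)_j$ over representations $g=\sum_j\beta_jx_j$. For $V,B>0$, let $\mathcal C(V,B)$ be the class of distributions, of any finite dimension, with $\|y\|^2\le V$ and $B_2(y)\le B$.

In the notation of [KRR26], $B_2(g)\le B_1(g)\le A_gM_X$. We use $\sigma^2$ and $\Phi$ as defined in Section 1.1.

**Lemma 2.2 (Unbiased Estimate).** *For $g\in X$ there are vectors $\Gamma_g(S)\in X_S$ such that, for a random set $S$,*
$$\mathbb E\,\Gamma_g(S)=g,\qquad \mathbb E\|\Gamma_g(S)-g\|^2=\tfrac{1-p}{p}B_2(g)^2.$$

*Proof.* Take $\Gamma_g(S)=\frac1p\sum_{j\in S}\beta_jx_j$, with $\beta$ attaining $B_2(g)$. The variables $\mathbf 1[j\in S]/p-1$ are independent, with mean $0$ and variance $(1-p)/p$. ∎

## 3 Linear Learners under Random Allocation

### 3.1 Analysis of Learners Along a Path

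We begin with what depth guarantees whatever the rest of the graph looks like.

**Theorem 3.1 (Guarantee for Every DAG).** *Let $v$ have depth $D$ in any DAG.*

*(a) For every distribution in $\mathcal C(V,B)$, we have $\mathbb E\operatorname{err}(f_v)\le\Phi(D)\le\sigma^2/D$.*

*(b) For every distribution and every $g\in X$, with probability at least $1-e^{-pD/8}$,*
$$\operatorname{err}(f_v)\le\operatorname{err}(g)+\frac{8B_1(g)^2}{pD}.$$

*Proof.* Let $f_1,\dots,f_D=f_v$ be the predictions along a path, let $S_1,\dots,S_D$ be the feature sets, and put $f_0=0$.

(a) Agent $t$ could predict $(1-a)f_{t-1}+a\Gamma_y(S_t)$. Since $S_t$ is independent of $f_{t-1}$, induction from $\operatorname{err}(f_0)\le\Phi(0)$ gives
$$\mathbb E\operatorname{err}(f_t)\le\min_a\left[(1-a)^2\Phi(t-1)+a^2\sigma^2\right]=\Phi(t).$$

(b) Let $\eta_t=\operatorname{err}(f_t)-\operatorname{err}(g)$, which is nonincreasing in $t$. Because $y-f_t\perp f_t$,
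$$\eta_t\le2\langle y-f_t,g\rangle\le2B_1(g)\max_j\frac{|\langle y-f_t,x_j\rangle|}{\|x_j\|}.$$
Call step $t+1$ a *hit* if $S_{t+1}$ contains the first maximizing index. The number of hits is binomial with parameters $D$ and $p$, so it is at least $pD/2$ except with probability $e^{-pD/8}$.

Suppose $\eta_D>0$. Each hit gives $\eta_{t+1}\le\eta_t-\eta_t^2/(4B_1(g)^2)$, and so raises $1/\eta_t$ by at least $1/(4B_1(g)^2)$. Summing over the hits proves the claim. ∎

### 3.2 Structural Properties of the Dense Network

**Definition 3.2 (Dense Network).** The dense network has $D$ layers of $W\ge2$ agents each. The parents of an agent are all the agents in all earlier layers.

We study all the agents that *could* appear in a layer at once. Let $\pi(S)=p^{|S|}(1-p)^{d-|S|}$. For functions $F,F'$ from subsets of $[d]$ to $X$, define
$$[F,F']=\sum_S\pi(S)\langle F(S),F'(S)\rangle,\qquad |F|^2=[F,F].$$
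The *mean* of $F$ is $\bar F=\sum_S\pi(S)F(S)$, and its *fluctuation* is $F^\circ=F-\bar F$. Thus $[F,F']=\langle\bar F,\bar F'\rangle+[F^\circ,F'^\circ]$.

Let $U_t$ be the span of the predictions in layers $1,\dots,t$, with $U_0=\{0\}$. For $t\ge1$, let $R_t(S)$ be the residual of $y$ after projection onto $U_{t-1}+X_S$. Put $R_0\equiv y$ and $e_t=|R_t|^2$. The function $R_t$ is determined by the first $t-1$ layers, and an agent in layer $t$ has expected error $\mathbb E\,e_t$.

Let $\hat R_t$ be the average of the $W$ actual residuals in layer $t$, and let $\xi_t=\hat R_t-\bar R_t$ be its sampling error. We write $\mathbb E_t$ for expectation given the first $t$ layers.

**Lemma 3.3 (Orthogonality Across Layers).**

*(a) For $0\le s\le t$, we have $[R_s,R_t]=e_t$. In particular $e_t\le e_s$.*

*(b) For $1\le s<t$, we have $[R_s^\circ,R_t^\circ]=\langle\xi_s,\bar R_t\rangle$.*

*(c) For $1\le s<D$, we have $\mathbb E_{s-1}\xi_s=0$ and $\mathbb E_{s-1}\|\xi_s\|^2\le\mathbb E_{s-1}[e_s-e_{s+1}]/(W-1)$.*

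*Proof.* Let $t\ge1$. Whenever $y-z\in U_{t-1}+X_S$, we have $\langle z,R_t(S)\rangle=\langle y,R_t(S)\rangle=\|R_t(S)\|^2$. Taking $z=R_s(S)$ and averaging over $S$ gives $[R_s,R_t]=e_t$. Hence $e_s-e_t=|R_s-R_t|^2\ge0$, which proves (a).

For $s<t$ we may also take $z=\hat R_s$, which gives $\langle\hat R_s,\bar R_t\rangle=e_t$. Therefore $[R_s^\circ,R_t^\circ]=e_t-\langle\bar R_s,\bar R_t\rangle=\langle\xi_s,\bar R_t\rangle$, which is (b).

Given the earlier layers, the residuals in layer $s$ are $W$ independent samples of $R_s(S)$. So $\xi_s$ has conditional mean zero, and $\mathbb E_{s-1}\|\xi_s\|^2=|R_s^\circ|^2/W$. Since $y-\hat R_s\in U_s$, we have $e_{s+1}\le\|\hat R_s\|^2$. Thus
$$\mathbb E_{s-1}e_{s+1}\le\|\bar R_s\|^2+\frac{|R_s^\circ|^2}{W}=e_s-(W-1)\frac{|R_s^\circ|^2}{W},$$
which proves (c). ∎

When $e_D>0$, define $\rho_t=R_t/e_t$ and $\delta_t=\rho_t-\rho_{t-1}$. By (a), $[\rho_s,\rho_t]=1/e_s$ for $s\le t$. So $\rho_0,\delta_1,\dots,\delta_D$ are pairwise orthogonal, and
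$$\frac1{e_0}+\sum_{t=1}^D|\delta_t|^2=\frac1{e_D}.\tag{1}$$

By (b), the fluctuations $\rho_t^\circ$ are orthogonal up to sampling error. We can therefore alternate the signs in a combination of them at little cost. The alternating combination can then be written in terms of the increments $\delta_t$.

**Lemma 3.4 (Alternating Signs).** *Fix $K>0$ and $u_1,\dots,u_D\ge0$. Put $u_{D+1}=0$ and $b_t=u_t+u_{t+1}$. There is a random variable $\Xi\ge0$ with*
$$(\mathbb E\,\Xi^2)^{1/2}\le\frac{8\,(\sum_tb_t)(\max_tb_t)}{\sqrt{WK}}$$
*such that, whenever $e_D\ge K$, the function $F=\sum_{t=1}^Db_t\rho_t$ satisfies*
$$|F^\circ|^2\le\sum_{t=1}^Du_t^2|\delta_t|^2+\frac{\Xi}{\sqrt{e_D}}.$$

*Proof.* Let $F'=\sum_{t=1}^D(-1)^tb_t\rho_t$. Then $F'+u_1\rho_0=\sum_{t=1}^D(-1)^tu_t\delta_t$. Since $\rho_0$ is a constant function, $|F'^\circ|^2\le\sum_tu_t^2|\delta_t|^2$. Define
$$M_t=\sum_{\substack{1\le s<t\\ t-s\text{ odd}}}\frac{b_s\,\xi_s}{\max(e_s,K)},\qquad \Xi=4\sum_tb_t\|M_t\|.$$
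If $e_D\ge K$, then Lemma 3.3(b) and the bound $\|\bar\rho_t\|\le|\rho_t|\le e_D^{-1/2}$ give
$$|F^\circ|^2-|F'^\circ|^2=4\sum_tb_t\langle M_t,\bar\rho_t\rangle\le\Xi/\sqrt{e_D}.$$

It remains to bound $\Xi$. The terms of $M_t$ are martingale differences, because $e_s$ is determined by the first $s-1$ layers. By Lemma 3.3(c),
$$\mathbb E\|M_t\|^2\le\frac{\max_sb_s^2}{W-1}\,\mathbb E\sum_{s=1}^{D-1}\frac{e_s-e_{s+1}}{\max(e_s,K)^2}\le\frac{\max_sb_s^2}{W-1}\int_0^\infty\frac{dz}{\max(z,K)^2}\le\frac{4\max_sb_s^2}{WK}.$$
Minkowski's inequality completes the proof. ∎

### 3.3 Performance Guarantee for the Dense Network

Part (a) below matches our main lower bound. Part (b) covers benchmarks other than the global optimum, such as the norm-constrained ones in [KRR26].

**Theorem 3.5 (Accelerated Aggregation).** *Let $v$ be in the last layer of the dense network, and let $\kappa=32D/\sqrt W$.*

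*(a) For every distribution in $\mathcal C(V,B)$,*
$$\mathbb E\operatorname{err}(f_v)\le(1+\kappa)^2\,\Phi\big((2D-1)^2\big).$$

*(b) If $D\ge2$, then for every distribution and every $g\in X$,*
$$\mathbb E\operatorname{err}(f_v)\le(1+\kappa)^2\left(\operatorname{err}(g)+\frac{1-p}pB_2(g)^2\sin^2\frac{\pi}{4D-2}\right).$$

*Proof.* We may assume $y\ne0$. In each part, write the claimed bound as $(1+\kappa)^2K$, so that $K>0$. We will find a random variable $\Xi'\ge0$ with $\mathbb E\,\Xi'^2\le\kappa^2/K$ such that
$$\frac1K\le\frac1{e_D}+\frac{\Xi'}{\sqrt{e_D}}\qquad\text{whenever }e_D\ge K.\tag{2}$$
This suffices. Indeed, (2) implies that $e_D\le K+K\sqrt{e_D}\,\Xi'$ always holds. By Cauchy–Schwarz, $z=(\mathbb E\,e_D/K)^{1/2}$ then satisfies $z^2\le1+\kappa z$, so $z\le1+\kappa$.

Assume $e_D\ge K$. For $t\ge1$ we have $\langle\bar\rho_t,y\rangle=1$ by Lemma 3.3(a). We also have $[\rho_t,\Gamma_g]=0$, because $R_t(S)\perp X_S$. Hence $F=\sum_tb_t\rho_t$ satisfies
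$$\sum_tb_t=\langle\bar F,y-g\rangle-[F^\circ,\Gamma_g^\circ].\tag{3}$$

(a) Take $g=y$ and $u_1=\dots=u_D=1$. Then $\sum_tb_t=2D-1$ and $\max_tb_t\le2$. By (3) and Lemma 2.2, followed by Lemma 3.4 and (1),
$$\frac{(2D-1)^2}{\sigma^2}\le|F^\circ|^2\le\frac1{e_D}-\frac1V+\frac{\Xi}{\sqrt{e_D}}.$$
This is (2) with $\Xi'=\Xi$.

(b) Let $\phi=\pi/(4D-2)$ and $\theta_t=2(t-1)\phi$, and take $u_t=\tan\phi\,\sin\theta_t$ for $t\le D$. Then $b_t=\cos\theta_t-\cos\theta_{t+1}$ for $t<D$, and $b_D=\cos\theta_D=\sin\phi$. It follows that
$$\sum_tb_t=1,\qquad\max_tb_t\le2\sin\phi,\qquad F=\rho_0+\sum_t\cos\theta_t\,\delta_t.$$
Apply Cauchy–Schwarz to (3), and then Lemma 3.4:
$$\frac1K\le\|\bar F\|^2+\frac{|F^\circ|^2}{\sin^2\phi}=|F|^2+\cot^2\phi\,|F^\circ|^2\le\frac1{e_0}+\sum_t(\cos^2\theta_t+\sin^2\theta_t)|\delta_t|^2+\frac{\Xi\cot^2\phi}{\sqrt{e_D}}.$$
By (1), this is (2) with $\Xi'=\Xi\cot^2\phi$. The moment bound on $\Xi'$ holds because $\sin\phi\,\cot^2\phi\le1/\sin\phi\le2D-1$. ∎

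## 4 Lower Bounds: Size Cannot Replace Depth

Our main lower bound shows that no network improves on Theorem 3.5(a), even in the constant.

**Theorem 4.1 (Depth Barrier under Random Allocation).** *Fix $p,\epsilon\in(0,1)$, $V,B>0$ and integers $D,N\ge1$. There is a centered Gaussian distribution in $\mathcal C(V,B)$ with the following property. With probability at least $1-\epsilon$ over the feature sets of $N$ agents, in every DAG on these agents, every agent $v$ of depth at most $D$ has*
$$\operatorname{err}(f_v)\ge(1-\epsilon)\,\Phi\big((2D-1)^2\big).$$

All distributions in this section are centered and jointly Gaussian, so least squares predictions are conditional expectations. The lower bounds therefore also apply to Bayesian agents who report posterior means.

### 4.1 The Lower Bound Distribution

Let $Q=\mathbb E\,P_S$. We first show that the spectrum of $Q$, as seen from the label, can be prescribed.

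**Lemma 4.2 (Realizing a Spectrum).** *Let $(\lambda_i,\mu_i)$ be finitely many pairs with $0<\lambda_i<1$, $\mu_i>0$ and*
$$\sum_i\mu_i\frac{1-\lambda_i}{\lambda_i}<\sigma^2.$$
*There is a centered Gaussian distribution with $y=\sum_jx_j$ and $\sum_j\|x_j\|^2\le B^2$ in which $y=\sum_iw_i$ for orthogonal vectors $w_i$ satisfying $\|w_i\|^2=\mu_i$ and $Qw_i=\lambda_iw_i$.*

*Proof.* We use one independent block of features for each pair $(\lambda,\mu)$. Let $w\sim N(0,\mu)$ and $z_1,\dots,z_k\sim N(0,1)$ be independent, and let $\bar z$ be the average of the $z_j$. For a parameter $\tau>0$, set
$$x_j=\frac wk+\sqrt{\frac\tau k}\,(z_j-\bar z),\qquad j=1,\dots,k.$$
Then $\sum_jx_j=w$ and $\sum_j\|x_j\|^2\le\tau+\mu/k$.

Suppose $S$ contains $\theta k$ features of this block. By symmetry, $P_Sw$ is a multiple of their sum, with a coefficient that depends only on $\theta$. That sum has inner product $\mu\theta$ with $w$ and squared norm $\mu\theta^2+\tau\theta(1-\theta)$. Averaging over $S$ gives all the $x_j$ the same coefficient. Hence $Qw=\lambda_k(\tau)w$, where
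$$\lambda_k(\tau)=\frac{\mathbb E\|P_Sw\|^2}{\mu}=\mathbb E\,\frac{\mu\theta}{\mu\theta+\tau(1-\theta)}\ \longrightarrow\ \frac{\mu p}{\mu p+\tau(1-p)}\qquad(k\to\infty).$$
The limit is strictly decreasing in $\tau$, and it equals $\lambda$ at $\tau^*=\frac p{1-p}\,\mu\,\frac{1-\lambda}\lambda$. Each $\lambda_k$ is continuous. So for large $k$ we can choose $\tau_k$ with $\lambda_k(\tau_k)=\lambda$ and $\tau_k\to\tau^*$. By hypothesis, the values $\tau^*$ of the blocks sum to less than $B^2$, so any large enough $k$ works. ∎

**Definition 4.3 (Replicated Distribution).** Take $n$ independent copies of a *base* distribution from Lemma 4.2, and multiply every feature by $n^{-1/2}$. The label is the sum of all the features of all the copies.

Replication preserves $\|y\|^2$ and $\sum_j\|x_j\|^2$. Its purpose is to make the agents' weights nearly deterministic.

From here through Section 4.3, the symbols $y$, $P_S$ and $Q$ in the analysis refer to the base distribution. Let $\Omega$ be the finite set of allocations $\omega=(S_v)_v$ of the base features to the $N$ agents. Let $\nu$ be the law of the random allocation, which has full support on $\Omega$.

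Given a DAG and any law $\nu'$ of full support on $\Omega$, define in topological order
$$F_v(\omega)=P_{S_v}y+(I-P_{S_v})\sum_{u\in\mathrm{Pa}(v)}a_{vu}F_u(\omega).\tag{4}$$
Here the scalars $a_{vu}$ do not depend on $\omega$. They are chosen to minimize $\sum_\omega\nu'(\omega)\|y-F_v(\omega)\|^2$, and we denote the minimum by $\mathcal E_v(\nu')$. We call the case $\nu'=\nu$ the *limit process*.

**Lemma 4.4 (Convergence to the Limit Process).** *The minimizing weights in (4) are unique. On the replicated distribution, $\operatorname{err}(f_v)\to\mathcal E_v(\nu)$ in probability as $n\to\infty$, simultaneously for all DAGs on the $N$ agents and all $v$.*

*Proof.* We claim that the functions $\omega\mapsto(I-P_{S_v})F_u(\omega)$, for $u\in\mathrm{Pa}(v)$, are linearly independent. Given a nontrivial combination of them, let $u$ be the last parent in topological order with a nonzero coefficient. Evaluate at the allocation in which $u$ sees everything and all other agents see nothing. There $F_u=y\ne0$, every earlier $F_{u'}$ is zero, and $P_{S_v}=0$. So the combination is nonzero.

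The normal equations are therefore nonsingular for every $\nu'$ of full support. By induction along the DAG, the weights and the values $\mathcal E_v(\nu')$ are unique and continuous in $\nu'$.

An allocation of the replicated features consists of independent samples $\omega_1,\dots,\omega_n\sim\nu$, one per copy. Let $\hat\nu$ be their empirical law, and suppose it has full support. An agent's projection onto its own features acts on each copy separately, while its weight on a parent is common to all copies. By induction, the component of $f_v$ in copy $c$ is $n^{-1/2}F_v(\omega_c)$, with weights that minimize $\frac1n\sum_c\|y-F_v(\omega_c)\|^2$. Thus $\operatorname{err}(f_v)=\mathcal E_v(\hat\nu)$.

Finally, $\hat\nu\to\nu$ in probability, and there are only finitely many DAGs on $N$ agents. ∎

### 4.2 Learning Requires Depth in DAGs of Any Size

**Lemma 4.5 (Depth Bounds Degree).** *If $v$ has depth at most $D$, there is a polynomial $q$ with $q(0)=1$ and $\deg q\le D-1$ such that*
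$$\mathcal E_v(\nu)\ge\sum_i\mu_i(1-\lambda_i)\,q(\lambda_i)^2.$$

*Proof.* In the limit process, $F_u$ depends only on the sets of $u$ and its ancestors. So $S_v$ is independent of $(F_u)_{u\in\mathrm{Pa}(v)}$, and (4) gives
$$\mathbb EF_v=Qy+(I-Q)\sum_ua_{vu}\,\mathbb EF_u.\tag{5}$$
By induction, an agent $u$ of depth $t$ has $\mathbb EF_u\in\operatorname{span}\{Qy,\dots,Q^ty\}$. Hence $Z=y-\sum_ua_{vu}F_u$ has mean $q(Q)y$ for a polynomial $q$ of the stated form.

Now $y-F_v=(I-P_{S_v})Z$, and $I-Q$ is positive semidefinite. Independence and Jensen's inequality give
$$\mathcal E_v(\nu)=\mathbb E\langle Z,(I-Q)Z\rangle\ge\langle q(Q)y,(I-Q)q(Q)y\rangle.$$
Substituting $y=\sum_iw_i$ proves the claim. ∎

It remains to find one spectrum that defeats all such polynomials.

**Lemma 4.6 (Extremal Spectrum).** *For $V,s>0$ there are at most $D$ pairs with $0<\lambda_i<1$ and $\mu_i>0$ such that $\sum_i\mu_i=V$, $\sum_i\mu_i(1-\lambda_i)/\lambda_i=s$, and*
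$$\sum_i\mu_i(1-\lambda_i)q(\lambda_i)^2\ge\left(\frac1V+\frac{(2D-1)^2}{s}\right)^{-1}$$
*for every polynomial $q$ with $q(0)=1$ and $\deg q\le D-1$.*

*Proof.* Let $c=(2D-1)/s$. Define positive definite $D\times D$ matrices by
$$a^\top L_-a=\frac c2\sum_{t<D}(a_t-a_{t+1})^2+c\,a_D^2,\qquad a^\top L_+a=\frac c2\sum_{t<D}(a_t+a_{t+1})^2+\frac{a_1^2}V.$$
Their sum is the diagonal matrix $\Delta=\operatorname{diag}(1/V+c,\,2c,\dots,2c)$. So $T=\Delta^{-1/2}L_-\Delta^{-1/2}$ is tridiagonal, with eigenvalues $\lambda_i\in(0,1)$ and orthonormal eigenvectors $\psi_i$. Put $h=\Delta^{-1/2}\mathbf e_1$ and $\mu_i=(h^\top\psi_i)^2/(1-\lambda_i)$, and discard any pair with $\mu_i=0$. Then
$$\sum_i\mu_i=h^\top(I-T)^{-1}h=(L_+^{-1})_{11}=\max_{a\ne0}\frac{a_1^2}{a^\top L_+a}=V,$$
$$\sum_i\mu_i\frac{1-\lambda_i}{\lambda_i}=h^\top T^{-1}h=(L_-^{-1})_{11}=\max_{a\ne0}\frac{a_1^2}{a^\top L_-a}=\frac{2(D-1)+1}c=s.$$
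The first maximum is attained at $a_t=(-1)^t$. The second follows from Cauchy–Schwarz, with its equality case, applied to $a_1=\sum_{t<D}(a_t-a_{t+1})+a_D$.

Let $\zeta=\Delta^{1/2}\mathbf 1$. Since $L_-\mathbf 1=c\,\mathbf e_D$, the vector $T\zeta$ is a multiple of $\mathbf e_D$. As $T$ is tridiagonal, $h^\top T^m\zeta=0$ for $1\le m\le D-1$. Therefore $\zeta^\top q(T)h=\zeta^\top h=1$, and
$$\sum_i\mu_i(1-\lambda_i)q(\lambda_i)^2=h^\top q(T)^2h\ge\frac1{\zeta^\top\zeta}=\frac1{1/V+(2D-1)c}.\qquad∎$$

*Proof of Theorem 4.1.* Take the spectrum of Lemma 4.6 with $s=(1-\epsilon/2)\sigma^2$, and realize it by Lemma 4.2. Every replication of this base distribution lies in $\mathcal C(V,B)$. By Lemma 4.5, every agent of depth at most $D$ has $\mathcal E_v(\nu)\ge(1-\epsilon/2)\Phi((2D-1)^2)$. By Lemma 4.4, every sufficiently large $n$ gives the theorem. ∎

Combining Theorem 4.1 with Theorem 3.5(a), and letting $W\to\infty$, gives the exact value.

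**Corollary 4.7 (The Value of Depth).** *For all $p\in(0,1)$, $V,B>0$ and $D\ge1$,*
$$\inf_{G,v}\ \sup_{\mathcal C(V,B)}\ \mathbb E\operatorname{err}(f_v)=\left(\frac1V+\frac p{1-p}\cdot\frac{(2D-1)^2}{B^2}\right)^{-1},$$
*where the infimum is over finite DAGs $G$ and agents $v$ of depth at most $D$.*

**Remark 4.8 (The Euclidean Norm Is Critical).** If the constraint $B_2(y)\le B$ is replaced by $B_r(y)\le B$ with $r\ne2$, this minimax problem degenerates.

For $r>2$ its value is $V$ at every depth. The replicated distribution has $B_r(y)=O(n^{1/r-1/2})\to0$, so the proof of Theorem 4.1 applies with an arbitrarily large Euclidean bound.

For $1\le r<2$ its value is $0$ at depth two. The $j$th largest standardized coefficient is at most $Bj^{-1/r}$ in absolute value. Among $W$ spokes, consider the first one, if any, that sees the $k$ features with the largest coefficients, and apply Lemma 2.2 to the other features. This bounds the hub's expected error by
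$$(1-p^k)^W\,V+\sigma^2\sum_{j>k}j^{-2/r}.$$
Now let $W\to\infty$ and then $k\to\infty$.

### 4.3 Symmetric Networks Are No Faster Than Paths

Call a DAG *symmetric* if every edge joins agents whose depths differ by one, and any two edges ending at the same depth are related by an automorphism. Examples include paths, complete bottom-up trees of any arity, and networks whose consecutive layers, of any widths, are completely connected. On all of these, Theorem 3.1(a) is tight up to a constant.

**Theorem 4.9 (Lower Bound for Symmetric Networks).** *Fix $p,\epsilon\in(0,1)$, $B>0$ and $D,N\ge1$. There is a centered Gaussian distribution with $B_2(y)\le B$ with the following property. With probability at least $1-\epsilon$, in every symmetric DAG on $N$ agents, every agent $v$ of depth at most $D$ has $\operatorname{err}(f_v)\ge\sigma^2/(21D)$.*

The label has a large part that is learned quickly and a small part that is learned slowly. An agent could amplify the slow part only by also amplifying the fast part, which would cost too much.

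*Proof.* By scaling, assume $\sigma^2=9$. Let $\lambda=1/(8D)$, and apply Lemma 4.2 to the two pairs $(1/2,\,1)$ and $(\lambda,\,1/D)$. Its hypothesis holds because $1+(8D-1)/D<9$. By Lemma 4.4, it suffices to prove $\mathcal E_v(\nu)\ge4/(9D)$, since $4/9>9/21$.

The weights of the limit process are unique, and $\nu$ is invariant under permutations of the agents. By induction on depth, automorphisms therefore preserve the weights. So an agent $v$ at depth $t\ge2$ has
$$F_v=P_{S_v}y+\alpha_t(I-P_{S_v})A_v,$$
where $A_v$ is the average of its parents' functions and $\alpha_t$ depends only on $t$. By (5), $\mathbb EF_v=m_tw_1+\ell_tw_2$, where $m_1=1/2$, $\ell_1=\lambda$ and
$$m_t=\tfrac12+\tfrac12\alpha_tm_{t-1},\qquad\ell_t=\lambda+(1-\lambda)\alpha_t\ell_{t-1}.$$
Optimality of $\alpha_t$ gives
$$\alpha_t\,\mathbb E\|(I-P_{S_v})A_v\|^2=\langle y,(I-Q)\mathbb EA_v\rangle=\tfrac12m_{t-1}+\tfrac{1-\lambda}D\ell_{t-1}.$$
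By induction, $\alpha_t>0$, $\ell_t>0$ and $m_t\ge1/2$.

Optimality also gives $\mathbb E\langle F_v,y-F_v\rangle=0$, and so $\|\mathbb EF_v\|^2\le\langle\mathbb EF_v,y\rangle$. In coordinates,
$$m_t(m_t-1)\le\frac{\ell_t(1-\ell_t)}D\le\frac1{4D}.$$
Hence $m_t\le\gamma:=1+1/(4D)$. It follows that $\alpha_tm_{t-1}=2m_t-1\le m_t^2\le\gamma m_t$, and therefore
$$\frac{\ell_t}{m_t}\le2\lambda+\gamma\,\frac{\ell_{t-1}}{m_{t-1}}.$$
For $t\le D$ this yields $\ell_t\le2\lambda D\gamma^D\le e^{1/4}/4<1/3$. Finally,
$$\mathcal E_v(\nu)\ge\|y-\mathbb EF_v\|^2\ge\frac{(1-\ell_t)^2}D\ge\frac4{9D}.\qquad∎$$

### 4.4 Paths under the Original Normalization

Replication inflates the $\ell_1$ norm, so we need a different construction to show that Theorem 3.1(b) is tight. We keep the fast and slow parts, but use few features, with summable norms.

**Theorem 4.10 (Lower Bound on a Path).** *There is an absolute constant $c>0$ such that the following holds whenever $p\le1/2$ and $pD\ge1$. There is a centered Gaussian distribution with $B_1(y)\le1$ and $O(\log(2pD))$ features on which, with probability at least $1/26$, the last agent on a path of $D$ agents has excess error at least $c/(pD)$.*

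*Proof.* Let $H=pD$ and $\mu=c_0/H$, where $c_0\le1$ is a small absolute constant. The constants hidden in $O(\cdot)$ below do not depend on $c_0$. Let $k$ be the least integer with $2H(0.7)^{k-1}\le1/4$.

Take independent variables $w\sim N(0,\mu)$ and $x_j,z_j\sim N(0,j^{-4})$ for $1\le j\le k$. The features are the $x_j$, the $z_j$, and $z_0=w-\sum_{j\ge1}z_j$. The label is their sum,
$$y=x+w,\qquad\text{where }x=\sum_jx_j.$$
Then $\|y\|^2<3$ and $B_1(y)<5$. We will prove that the error is at least $\mu/4$ with probability at least $1/26$. Dividing the label by $5$ then gives the theorem.

Let $P_t$ project onto the features of agent $t$, and put $f_0=0$. Then
$$f_t=P_ty+\alpha_th_t,\qquad\text{where }h_t=(I-P_t)f_{t-1}$$
and $\alpha_t$ is the least squares coefficient, taken to be $1$ if $h_t=0$. The plan is to show that the $\alpha_t$ stay close to $1$.

**Step 1: A Good Event.** Let $t_0=\lceil1/p\rceil\le D$. Let $I_t$ be the set of indices $j$ such that one of the first $t$ agents sees $x_j$. Let $\mathcal A$ be the event that $1\in I_{t_0}$ and none of the first $t_0$ agents sees $z_0$. Then $\Pr[\mathcal A]\ge(1-1/e)/8>1/13$.

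For $t>t_0$, define two indices:

- $J_t$ is the least $j\in I_{t_0}$ such that agent $t$ misses $x_j$.
- $J'_t$ is the least $j\ge0$ such that agent $t$ misses $z_j$.

To make both finite, we also toss allocation coins for fictitious indices $j>k$. Given $\mathcal A$, each index $j\ge2$ independently qualifies for $J_t$ with probability at least $(1-1/e)/2>0.3$. So
$$\Pr[J_t>j\mid\mathcal A]\le p\,(0.7)^{j-1}\quad(j\ge1),\qquad\Pr[J'_t>j\mid\mathcal A]\le p\,2^{-j}\quad(j\ge0).$$
Also $\mathbb E[\|P_tx\|^2\mid\mathcal A]=p\|x\|^2$. Hence the nonnegative variable
$$Z=\sum_{t>t_0}\Big((J_t^8-1)+(J'_t)^4+\|P_tx\|^2\Big)$$
has $\mathbb E[Z\mid\mathcal A]=O(H)$. Given $\mathcal A$, Markov's inequality gives $Z=O(H)$ with probability at least $3/4$. By the choice of $k$, all the $J_t$ and $J'_t$ are at most $k$ with conditional probability at least $3/4$. We now assume $\mathcal A$ and both of these events. Together they have probability at least $1/26$.

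If $J'_t=0$, then $P_tw=0$. If $J'_t=j\ge1$, then the features of agent $t$ lie in the span of $w-z_j$ and of variables orthogonal to both $w$ and $z_j$. In that case $\|P_tw\|^2\le\mu^2/(\mu+j^{-4})$. So in both cases
$$\|P_tw\|^2\le\mu^2(J'_t)^4.\tag{6}$$

**Step 2: The Residual Without Unseen Features.** Put $y_t=w+\sum_{j\in I_t}x_j$ and $r_t=y_t-f_t$, so that $r_0=w$. The vector $y-y_t$ is orthogonal to all the inputs of agent $t$. Hence $r_t$ is also orthogonal to those inputs, and in particular to $f_t$.

Since $y_t-y_{t-1}$ is a sum of features of agent $t$, the difference $r_t-r_{t-1}$ lies in the span of its inputs. Thus $r_t$ is the residual of $r_{t-1}$ after projection onto that span. It follows that $\|r_t\|^2\le\|r_{t-1}\|^2-\|P_tr_{t-1}\|^2$, and so
$$\|r_t\|^2\le\mu,\qquad\sum_t\|P_tr_{t-1}\|^2\le\mu.\tag{7}$$

**Step 3: The Coefficients Stay Close to One.** Let $t>t_0$ and $j=J_t$. Agent $t$ misses $x_j$, and $j\in I_{t-1}$, so
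$$\langle h_t,x_j\rangle=\langle f_{t-1},x_j\rangle=\|x_j\|^2-\langle r_{t-1},x_j\rangle.$$
By (7), $\|h_t\|\ge J_t^{-2}-\sqrt\mu$. We have $J_t^8\le1+Z=O(H)$ and $\mu=c_0/H$. For small $c_0$, this gives $\|h_t\|\ge J_t^{-2}/2$.

Next, $\alpha_t\|h_t\|^2=\langle y,h_t\rangle=\langle y_{t-1},h_t\rangle$ and $\|h_t\|^2=\langle f_{t-1},h_t\rangle$. Subtracting and using $r_{t-1}\perp f_{t-1}$, we get
$$(\alpha_t-1)\|h_t\|^2=\langle r_{t-1},h_t\rangle=-\langle P_tr_{t-1},P_tf_{t-1}\rangle.\tag{8}$$
Since $f_{t-1}=y_{t-1}-r_{t-1}$ and $\|P_ty_{t-1}\|^2\le\|P_tx\|^2+\|P_tw\|^2$, the bounds (6) and (7) give
$$\sum_{t>t_0}\|P_tf_{t-1}\|^2\le2Z+2\mu=O(H).$$
Each term of this sum is at most $\|y\|^2<3$, and $\sum_{t>t_0}(J_t^8-1)\le Z$. So $\sum_{t>t_0}J_t^8\|P_tf_{t-1}\|^2=O(H)$ as well. By (8), (7) and Cauchy–Schwarz,
$$\sum_{t>t_0}|\alpha_t-1|\le4\sum_{t>t_0}\|P_tr_{t-1}\|\cdot J_t^4\|P_tf_{t-1}\|=O\big(\sqrt{\mu H}\big)=O(\sqrt{c_0}).$$
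For small $c_0$, this sum is at most $1$.

**Step 4: The Slow Part Is Not Learned.** Let $f'_t$ be the component of $f_t$ in $\operatorname{span}\{z_0,\dots,z_k\}$. This subspace is orthogonal to all the $x_j$, so
$$f'_t=P_tw+\alpha_t(I-P_t)f'_{t-1}.$$
The two terms are orthogonal, which gives $\|f'_t\|^2\le\|P_tw\|^2+\alpha_t^2\|f'_{t-1}\|^2$. On $\mathcal A$ we have $P_tw=0$ for $t\le t_0$, so $f'_{t_0}=0$. By Step 3, any product of the factors $\alpha_t^2$ over distinct $t>t_0$ is at most $e^2$. With (6), we obtain
$$\|f'_D\|^2\le e^2\mu^2Z=O(c_0\mu)\le\mu/4$$
for small $c_0$. Therefore $\operatorname{err}(f_D)\ge\|w-f'_D\|^2\ge\mu/4$. ∎

**Corollary 4.11 (Optimal Form of the Random Allocation Guarantee).** *Let $p\le1/2$, $0<\eta<1$ and $0<\delta<1/26$. Consider the least depth $D$ such that, in every DAG and for every distribution with $B_1(y)\le1$, each agent of depth $D$ has excess error at most $\eta$ with probability at least $1-\delta$. This depth is*
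$$\Theta\left(\frac{1/\eta+\log(1/\delta)}p\right).$$

*Proof.* The upper bound is Theorem 3.1(b) with $g=y$. For the lower bound, first take a path and a single feature $x_1=y$ of norm $1$. All the agents miss it with probability $(1-p)^D\ge4^{-pD}$, so the guarantee requires $pD\ge\log_4(1/\delta)>1$. Theorem 4.10 then applies and requires $pD\ge c/\eta$. ∎
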